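# A Short Proof of the Approximation Theorem for the Symmetric Quadratic Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Kellerer and Strusevich proved that the symmetric quadratic knapsack problem can be approximated within a factor $1+\varepsilon$ in $O(n^4/\varepsilon^2)$ time, once an upper bound within a constant factor of the optimum is known. We give a short self-contained proof which, under the same assumption, lowers the time to $O(n^2/\varepsilon)$. It uses one dynamic program, trimmed as for the linear knapsack problem. The key observation is that the values of all useful partial solutions lie in two short intervals. Without the assumption, we obtain a fully polynomial-time approximation scheme (FPTAS) that takes $O(n^2\log n+n^2/\varepsilon)$ time.

**Keywords** Quadratic knapsack · Half-product · Dynamic programming · Single machine scheduling · FPTAS

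## 1 Introduction

This paper concerns the following minimization problem in Boolean variables:

$$
\begin{aligned}
\text{Minimize}\quad & Z=\sum_{1\le i<j\le n}\alpha_i\beta_j\bigl[x_ix_j+(1-x_i)(1-x_j)\bigr]+\sum_{j=1}^n\bigl[\mu_jx_j+\nu_j(1-x_j)\bigr]+\Gamma\\
\text{subject to}\quad & \sum_{j=1}^n\alpha_jx_j\le A,\qquad x_1,\dots,x_n\in\{0,1\}.
\end{aligned}\tag{1}
$$

The numbers $\alpha_j,\beta_j,\mu_j,\nu_j,\Gamma$ are non-negative integers, and $A\ge0$. This is the *Symmetric Quadratic Knapsack Problem*, or problem (SQKP), of Kellerer and Strusevich [8]. Item $j$ has weight $\alpha_j$, and it costs $\mu_j$ inside the knapsack and $\nu_j$ outside. A pair $i<j$ costs $\alpha_i\beta_j$ whenever its two items are on the same side. The problem arises in single machine scheduling, where the two sides are the periods before and after an interruption of the machine.

Let $Z^*$ be the optimal value. A *$\rho$-approximation algorithm* returns, in polynomial time, a feasible solution of value at most $\rho Z^*$. An *FPTAS* achieves $\rho=1+\varepsilon$ for every $\varepsilon>0$, in time polynomial in the input length and $1/\varepsilon$. We state running times for $\varepsilon\le1$, since a larger $\varepsilon$ can be replaced by 1. As in [8], an arithmetic or rounding operation takes unit time.

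The main result of [8], Theorem 2 there, is the following. If a number $Z^{UB}$ with $Z^*\le Z^{UB}\le\rho Z^*$, for a constant $\rho$, can be found in $T(n)$ time, then problem (SQKP) has an FPTAS with running time $O(T(n)+n^4/\varepsilon^2)$. Its proof runs a primal and a dual dynamic program that exchange states in every iteration. Costs are rounded, weights are placed on a non-uniform grid, and an induction encloses each optimal state between two stored ones.

Xu [14] later removed the assumption by computing suitable bounds on $Z^*$, which are then supplied to the scheme of [8]. Woeginger's framework [13] is mentioned in [8] as another possible route, and Halman et al. [4] treat a broader model by geometric rounding and by $K$-approximation sets. These general techniques give running times that depend on the sizes of the coefficients, so they do not recover the theorem above. See [9] for a survey.

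Our method is closest to the work on *half-product* minimization by Badics and Boros [1] and by Erel and Ghosh [3]. From it we take the recursion and the rule of keeping the lightest among partial solutions of nearly equal value. For the linear knapsack problem that rule goes back to Ibarra and Kim [6]. Schemes quadratic in $n$ are known for positive convex half-products, also under a knapsack constraint [10].

The obstacle to using this rule for problem (SQKP) is that an initial part of an optimal solution may have a value far above $Z^*$. The range of values thus seems too long to be cut into a few short pieces. Our contribution, which we have not seen in earlier work, is Lemma 2: only two intervals of length $O(Z^*)$ in this range matter. It makes the dual program, the grid of weights and the two-sided induction unnecessary, and it improves the running time to $O(T(n)+n^2/\varepsilon)$.

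The entire proof occupies Sects. 2.1 and 2.2 and uses no outside result. The later sections are supplements. Section 2.3 removes the need for $Z^{UB}$, Sect. 3 derives two scheduling applications, and Sect. 4 concludes.

## 2 Symmetric Quadratic Knapsack Problem

We identify a Boolean vector with the set $X=\{j: x_j=1\}$. It has *weight* $\alpha(X)=\sum_{j\in X}\alpha_j$ and *value* $Z(X)$, and it is *feasible* if $\alpha(X)\le A$. For $0\le k\le n$ put

$$
N_k=\{1,\dots,k\},\qquad A_k=\sum_{j\le k}\alpha_j,\qquad B_k=\sum_{j>k}\beta_j,\qquad D_k=\sum_{j>k}\nu_j,
$$

and write $N=N_n$. Even for $X\subseteq N_k$, the value $Z(X)$ means the *whole* objective function of (1), with the items $k+1,\dots,n$ outside the knapsack.

### 2.1 Dynamic Programming

Let $X\subseteq N_{k-1}$. Moving item $k$ into the knapsack adds the cost $\mu_k+\beta_k\alpha(X)$ and removes the cost $\nu_k+\beta_k(A_{k-1}-\alpha(X))+\alpha_kB_k$. Hence

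$$
Z(X\cup\{k\})=Z(X)+2\beta_k\,\alpha(X)+c_k, \tag{2}
$$

where $c_k=\mu_k-\nu_k-\beta_kA_{k-1}-\alpha_kB_k$ does not depend on $X$. The recursion starts from $Z(\emptyset)=\Gamma+D_0+\sum_k\alpha_kB_k$. It shows that a lighter set is never more expensive to extend.

**Lemma 1** *If $X,X'\subseteq N_k$ and $\alpha(X')\le\alpha(X)$, then for every $Y\subseteq N\setminus N_k$*

$$
Z(X'\cup Y)-Z(X\cup Y)\le Z(X')-Z(X).
$$

*Proof* Add the items of $Y$ to both sets in increasing order. The difference of the weights stays the same. By (2), item $j$ therefore changes the difference of the values by $2\beta_j(\alpha(X')-\alpha(X))\le0$. $\square$

### 2.2 FPTAS

The algorithm has two parameters: a number $U\ge0$, intended as an upper bound on $Z^*$, and a step $\delta>0$.

**Algorithm Trim$(U,\delta)$**

1. Put $R=U+n\delta$. Compute $Z(\emptyset)$ and all $A_k,B_k,D_k,c_k$. Let $\mathcal L_0=\{\emptyset\}$.
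2. For $k=1,\dots,n$:
   - (a) Take the two closed intervals of length $2R$ centered at $D_k$ and at $D_k+A_kB_k$. Cut each into $\lceil 2R/\delta\rceil$ equal *cells*. A number that lies in several cells is assigned to the first of them.
   - (b) Form the candidates $X$ and $X\cup\{k\}$ for all $X\in\mathcal L_{k-1}$. Discard a candidate if it is infeasible or if its value lies in no cell.
   - (c) For each cell that receives the values of some remaining candidates, keep one of these candidates of smallest weight. The kept sets form $\mathcal L_k$.
3. Return a set of smallest value in $\mathcal L_n$, or report failure if $\mathcal L_n$ is empty.

The next lemma justifies the choice of the two intervals.

**Lemma 2** *Let $X\subseteq N_k$ and $Y\subseteq N\setminus N_k$ satisfy $Z(X\cup Y)\le R$. Then $Z(X)$ is within distance $R$ of $D_k$ or of $D_k+A_kB_k$.*

*Proof* Put $y=\alpha(X)$ and $\tilde y=A_k-y$. Let $z\ge0$ be the sum of $\Gamma$ and the costs of the items and pairs within $N_k$. This sum is the same for $X$ and for $X\cup Y$.

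In the solution $X\cup Y$, the pairs that an item $j>k$ forms with $N_k$ cost either $\beta_jy$ or $\beta_j\tilde y$ in total. All other costs are non-negative, so

$$
z+\min\{y,\tilde y\}\,B_k\le R. \tag{3}
$$

In the solution $X$, all items $j>k$ are outside the knapsack. Their own costs add up to $D_k$, and their pairs with $N_k$ cost $\tilde yB_k$. Their pairs with each other cost

$$
E_k=\sum_{i>k}\alpha_iB_i,
$$

which does not depend on $X$.

*Correction to the notation.* The cost $E_k$ has to be counted in $D_k$, and the lemma is false without it. Throughout the paper, including Algorithm Trim and the statement of this lemma, the definition of $D_k$ at the start of Sect. 2 is to be replaced by

$$
\boxed{\,D_k=\sum_{j>k}\,(\nu_j+\alpha_jB_j)\,}
$$

so that $D_k$ is the cost of the items and pairs within $N\setminus N_k$ when all these items are outside. The starting value in Sect. 2.1 then reads $Z(\emptyset)=\Gamma+D_0$. Equation (2) and Lemma 1 do not involve $D_k$.

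With this definition,

$$
Z(X)=D_k+(z+\tilde yB_k)=D_k+A_kB_k+(z-yB_k).
$$

If $\tilde y\le y$, the first bracket lies in $[0,R]$ by (3). Otherwise, the second bracket has absolute value at most $z+yB_k\le R$. $\square$

**Lemma 3** *Algorithm Trim$(U,\delta)$ takes $O(n^2+nU/\delta)$ time, and any set it returns is feasible. If $U\ge Z^*$, it returns a set of value at most $Z^*+n\delta$.*

*Proof* Feasibility is enforced in Step 2b. Step 1 takes $O(n)$ time. Represent a set by its weight, its value and a pointer to the set it came from. By (2), a candidate is formed in constant time. Its cell is found by division, and Step 2c spends one comparison on it. There are $O(R/\delta)$ cells, and hence $O(R/\delta)$ candidates, per iteration. The total time is $O(nR/\delta)=O(n^2+nU/\delta)$.

Now let $U\ge Z^*$. We show by induction on $k$ that there is a feasible set $F$ with

$$
F\cap N_k\in\mathcal L_k\qquad\text{and}\qquad Z(F)\le Z^*+k\delta .
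$$

For $k=0$ take an optimal set. Suppose that $F$ has this property for $k-1$, and put $X=F\cap N_k$ and $Y=F\setminus N_k$. Then $X$ is a feasible candidate in iteration $k$. Since $Z(F)\le R$, Lemma 2 places $Z(X)$ in a cell. The set $X'\in\mathcal L_k$ kept for that cell satisfies

$$
\alpha(X')\le\alpha(X),\qquad Z(X')\le Z(X)+\delta .
$$

Thus $X'\cup Y$ is feasible, and by Lemma 1 its value is at most $Z(F)+\delta$. This completes the induction, and the case $k=n$ proves the lemma. $\square$

**Theorem 1** *Suppose that, for a given $\rho\ge1$, a number $Z^{UB}$ with $Z^*\le Z^{UB}\le\rho Z^*$ can be found in $T(n)$ time. Then for $0<\varepsilon\le1$ a feasible solution of problem (SQKP) with value at most $(1+\varepsilon)Z^*$ can be found in $O(T(n)+\rho n^2/\varepsilon)$ time.*

*Proof* If $Z^{UB}>0$, apply Lemma 3 with $U=Z^{UB}$ and $\delta=\varepsilon Z^{UB}/(\rho n)$. Then $n\delta\le\varepsilon Z^*$ and $nU/\delta=\rho n^2/\varepsilon$. If $Z^{UB}=0$, take $U=0$ and $\delta=1/(2n)$. The returned value is then a non-negative integer not exceeding $1/2$, so it is zero. $\square$

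For constant $\rho$ this gives Theorem 2 of [8] with a smaller running time. It also implies the two variants stated there: the bound $O(T(n)+n^{2c+4}/\varepsilon^2)$ for $\rho=O(n^c)$, and the bound $O(T(n)+n^3/\varepsilon^2)$ for constant $\rho$ and all $\beta_j=1$.

### 2.3 Finding an Upper Bound

Algorithm Trim can supply its own upper bound. We estimate the optimum by its largest summand and search with an approximate test. Both devices are known from the restricted shortest path problem [5, 11]. The outcome is a new proof of Xu's result [14] that problem (SQKP) has a strongly polynomial FPTAS.

**Theorem 2** *Problem (SQKP) has a 4-approximation algorithm with running time $O(n^2\log n)$, and hence an FPTAS with running time $O(n^2\log n+n^2/\varepsilon)$.*

*Proof* The value $Z^*$ is the sum of some of the $M=\binom n2+2n+1$ coefficients $\alpha_i\beta_j$ $(i<j)$, $\mu_j$, $\nu_j$, $\Gamma$. Form a list $Q$ that contains $1/3$ and all numbers $2^rg$, where $g$ is a positive coefficient and $r=0,1,\dots,\lceil\log_2M\rceil$. If $Z^*>0$, its largest summand $g$ satisfies $g\le Z^*\le Mg$, so some $q\in Q$ lies in $[Z^*,2Z^*]$. If $Z^*=0$, put $q=1/3$.

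While $Q$ is not empty, take a median entry $U$ and run Trim$(U,U/n)$. If it returns a set of value at most $2U$, record that set and delete all entries $\ge U$. Otherwise, delete all entries $\le U$.

In the second case Lemma 3 gives $U<Z^*\le q$, so $q$ survives. Hence $q$ is deleted in a round of the first kind, which records a feasible set of value at most $2U\le2q$. The best recorded set thus has value at most $4Z^*$. For $Z^*=0$ this follows from integrality.

Each round at least halves $Q$, so there are $O(\log n)$ runs, each taking $O(n^2)$ time. A median of $m$ numbers can be found in $O(m)$ time [2], so handling $Q$ takes $O(n^2\log n)$ time in all. Theorem 1 with $\rho=4$ now gives the FPTAS. $\square$

## 3 Scheduling with a Fixed Non-Availability Interval

Consider $n\ge2$ jobs with positive integer processing times $p_j$ and weights $w_j$. A single machine is unavailable between the integer times $s$ and $t=s+\Delta$, and $\sum w_jC_j$ is to be minimized, where $C_j$ is the completion time of job $j$. Number the jobs in non-decreasing order of $p_j/w_j$. By Smith's rule [12], this order is optimal for any set of jobs processed without interruption from a given time.

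We show that both scenarios treated in [8] follow from Theorem 2. Our comparisons are with [8] only; specialized schemes also exist, for example [7].

### 3.1 Non-Resumable Scenario

Here every job must run entirely before $s$ or entirely after $t$. Let $X$ be the set of jobs that run before $s$. As observed in [8], Smith's rule turns the problem into (1) with

$$
\alpha_j=p_j,\quad \beta_j=w_j,\quad \mu_j=0,\quad \nu_j=tw_j,\quad A=s,\quad \Gamma=\sum_jp_jw_j. \tag{4}
$$

Theorem 2 gives an FPTAS with running time $O(n^2\log n+n^2/\varepsilon)$, against $O(n^4/\varepsilon^2)$ in [8].

### 3.2 Resumable Scenario

Here a job interrupted at time $s$ continues at time $t$. In [8] this is handled in $O(n^6/\varepsilon^3)$ time by adding a coordinate to the states.

**Theorem 3** *The resumable problem has an FPTAS with running time $O(n^3\log n/\varepsilon+n^3/\varepsilon^2)$.*

*Proof* We may assume $\sum p_j>s$, since otherwise Smith's rule solves the problem. Put $L=\lceil3/\varepsilon\rceil$. For each job $h$ and each $a=\lfloor is/L\rfloor$, $i=0,\dots,L$, let $\tau=a+p_h+\Delta$. Form the instance (4) on the jobs other than $h$, with $a,\tau$ in place of $s,t$, and add $\tau w_h$ to $\Gamma$.

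Given a feasible set $X$ of this instance, process $X$, then $h$, then the other jobs, with both groups in Smith's order and every job as early as possible. The jobs of $X$ finish by time $a\le s$, and the interruption delays any other job by at most $\Delta$. So this schedule costs at most $Z(X)$.

In an optimal schedule, let $h$ be the first job completed after $s$. Let $X^*$ be the set of its predecessors, with total processing time $y\le s$. Then $C_h=y+p_h+\Delta>s$. Since $y$ is an integer, one of our values $a$ satisfies $y\le a\le y+s/L$. For this pair $(h,a)$ the set $X^*$ is feasible and $\tau\le(1+\varepsilon/3)C_h$. The value $Z(X^*)$ is affine in $\tau$ with non-negative coefficients, and at $\tau=C_h$ it equals the optimal cost. Hence $Z(X^*)$ is at most $1+\varepsilon/3$ times that cost.

Solve all $O(n/\varepsilon)$ instances by Theorem 2 with accuracy $\varepsilon/3$, and take the best schedule. Its ratio is at most $(1+\varepsilon/3)^2\le1+\varepsilon$. $\square$

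## 4 Conclusion

The approximation theorem for problem (SQKP) rests on two facts. A lighter partial solution is never more expensive to extend, and the value of a useful partial solution is close to one of two known numbers. Together they allow the usual knapsack trimming, which takes $O(n^2/\varepsilon)$ time when a constant-ratio upper bound is given. It would be interesting to know whether such a bound can be found in subquadratic time for all instances.
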